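# A SHORT PROOF OF THE ADAPTIVITY OF DATA-DRIVEN BLOCK THRESHOLDING

Claude

*Autonomous unpublished manuscript*

The SureBlock estimator of Cai and Zhou (2009) selects a block size and a threshold at each resolution level by minimizing Stein's unbiased risk estimate. Their main theorem states that it asymptotically attains the minimax block thresholding risk over a range of Besov bodies. We give a short, self-contained proof of this theorem and of the oracle inequalities behind it. The selection step is handled by a deterministic differential inequality and one Gaussian change of variables. The argument also reduces the remainder in the oracle inequality to its exact order and extends the theorem to all Besov bodies with $1\le p,q\le\infty$ and $\alpha>1/p$.

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is observed with noise on a regular grid,

$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\dots,n,\tag{1}$$

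where the $z_i$ are independent $N(0,1)$ variables and $\sigma$ is known. We wish to recover $f$ under integrated squared error.

The accuracy of a wavelet thresholding estimator depends on its tuning parameters. Donoho and Johnstone (1995) chose a soft threshold at each resolution level by minimizing Stein's unbiased risk estimate (SURE), after a preliminary test for sparsity. Cai (1999) studied James–Stein rules on blocks of a fixed size. The SureBlock procedure of Cai and Zhou (2009) uses SURE to choose the block size as well as the threshold. Their main result (their Theorem 3) shows that, over a range of Besov bodies, it does asymptotically as well as the best block thresholding rule tuned to the body.

Their proof rests on an oracle inequality (their Theorem 1). To obtain it, they bound the deviations of two processes, the loss and SURE, uniformly over a continuum of thresholds. They also need a comparison of risks showing that very large thresholds may be ignored. For the proofs of these preparatory results, some of which they describe as long, they refer to a technical report. The resolution levels are then divided into three zones, and the choice of the boundaries restricts the smoothness $\alpha$.

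In this paper both theorems are proved from first principles. The published argument is shortened in three places.

1. As a function of the threshold, SURE obeys a differential inequality. It follows for each sample that large thresholds gain almost nothing, so no comparison of risks is needed.
2. All jumps of SURE are downward, so the selected threshold can be rounded up to a finite grid. At a grid point, a change of variables bounds the difference between the loss and SURE. Neither quantity has to be shown to concentrate about the risk.
3. A single inequality covers every resolution level, so there are no zones.

The overall plan, an oracle inequality summed over levels, is that of Donoho and Johnstone (1995) and Cai and Zhou (2009). Comparing the loss directly with SURE is also a known idea. Tibshirani and Rosset (2019) bound the excess risk by the excess optimism, Bellec and Zhang (2021) treat finite families of Lipschitz estimators through a second moment identity, and Barnhard (2026) treats smooth parametric families. The change of variables in our Lemma 2 is the finite-dimensional case of the formula of Ramer (1974); see also Üstünel and Zakai (1997). Chen, Chewi, Lu and Zhang (2026) use it in the same way to bound the tails of Gaussian divergences. The contribution here is the pathwise reduction to a finite family and the short proof that results from it.

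Section 2 states the oracle inequalities for the normal mean problem. Section 3 describes the wavelet procedure, and Section 4 states the main theorem. All proofs are in Section 5.

## 2. Estimation of a normal mean

A single resolution level leads to the model

$$x=\theta+z,\qquad z\sim N(0,I_d),\quad d\ge2.\tag{2}$$

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm. Our risks are total risks, so they are $d$ times those of Cai and Zhou (2009).

### 2.1. The SureBlock procedure

Fix a nonempty set $\mathcal L$ of integers in $[1,d^{1/2}]$. For $L\in\mathcal L$, cut $x$ into $m=\lceil d/L\rceil$ consecutive blocks $\underline x_b$ of lengths $\ell_b\le L$, of which only the last may be shorter than $L$. Taking $\mathcal L$ to consist of divisors of $d$ gives the convention of Cai and Zhou, but one may equally take all integers up to $d^{1/2}$.

With $S_b^2=\|\underline x_b\|^2$, the block James–Stein rule with threshold $\lambda\ge0$ is

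$$\underline{\hat\theta}_b(\lambda,L)=(1-\lambda/S_b^2)_+\,\underline x_b,\tag{3}$$

and its SURE is

$$U(\lambda,L)=\sum_{b=1}^m\Big\{\ell_b+\frac{\lambda^2-2\lambda(\ell_b-2)}{S_b^2}I(S_b^2>\lambda)+(S_b^2-2\ell_b)I(S_b^2\le\lambda)\Big\}.\tag{4}$$

Let $(\lambda^*,L^*)$ be any measurable minimizer of $U$ over the search range

$$L\in\mathcal L,\qquad (L-2)_+\le\lambda\le 2L\log d,\tag{5}$$

and let $U^*$ be the minimum value. Put

$$\tau_d=d^{1/2}(\log_2d)^{3/2},\qquad D=\{\|x\|^2-d\le\tau_d\}.$$

The SureBlock estimator $\hat\theta^*$ equals $\hat\theta(\lambda^*,L^*)$ on $D^c$. On $D$ it equals the nonnegative garrote $\hat\theta^F=\hat\theta(2\log d,1)$.

### 2.2. Oracle inequalities

Write $R(\theta)=E\|\hat\theta^*-\theta\|^2$. The risk of a fixed rule and the risk of the block thresholding oracle are

$$\rho(\theta;\lambda,L)=E\|\hat\theta(\lambda,L)-\theta\|^2,\qquad \rho(\theta)=\inf_{\lambda\ge0,\ L\in\mathcal L}\rho(\theta;\lambda,L).$$

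**Theorem 1.** *There is an absolute constant $C$ for which the following hold.*

(a) *For all $\theta\in\mathbb R^d$,*

$$R(\theta)\le\rho(\theta)+C\tau_d.$$

(b) *If $\mathcal L$ contains some $L\ge d^{1/2}/2$, then for all $\theta\in\mathbb R^d$,*

$$R(\theta)\le \frac{d\|\theta\|^2}{\|\theta\|^2+d}+C\tau_d.$$

(c) *If $\|\theta\|^2\le\tau_d/3$, then*

$$R(\theta)\le\sum_{i=1}^d(\theta_i^2\wedge2\log d)+C(\log d)^{-1/2}.$$

This is Theorem 1 of Cai and Zhou (2009), with their remainder $d^{3/4}(\log d)^{5/2}$ in (a) and (b) replaced by $\tau_d$. The order $\tau_d$ in (a) cannot be improved; see the end of Section 5.2. The condition in (b) holds when all block sizes are allowed, and also for the divisors of $d=2^j$.

Applying (c) when $\|\theta\|^2\le\tau_d/3$ and (a) otherwise gives the one inequality needed for regression:

$$R(\theta)\le\rho(\theta)+C(\tau_d\wedge\|\theta\|^2)+C\qquad\text{for all }\theta\in\mathbb R^d.\tag{6}$$

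## 3. SureBlock for wavelet regression

Let $\phi$ and $\psi$ be compactly supported, continuously differentiable father and mother wavelets generating an orthonormal basis, with $\int\phi=1$. Then $\sum_{i\in\mathbb Z}\phi(t-i)=1$ for all $t$ [see Daubechies (1992)]. Fix $j_0\ge1$ and let $\phi_{j,k},\psi_{j,k}$, $1\le k\le2^j$, be the periodized wavelets on $[0,1]$. For a function $f$, let $\underline\xi$ be the vector of its coefficients on the $\phi_{j_0,k}$. Let $\underline\theta_j$, $j\ge j_0$, be the vector of its coefficients on the $\psi_{j,k}$.

Take $n=2^J$ in (1). The discrete wavelet transform computes the coefficients $\hat\xi_k$ and $\tilde y_{j,k}$, $j_0\le j<J$, of the function $n^{-1/2}\sum_iy_i\phi_{J,i}$. They are independent normal variables with variance $\sigma_n^2=\sigma^2/n$. Their means are the coefficients $\tilde\xi_k$ and $\tilde\theta_{j,k}$ of

$$P_nf=n^{-1/2}\sum_{i=1}^nf(i/n)\phi_{J,i}.$$

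SureBlock is applied to each level with $d=2^j$, which gives

$$\underline{\hat\theta}_j=\sigma_n\hat\theta^*(\underline{\tilde y}_j/\sigma_n),\qquad \hat f^*=\sum_k\hat\xi_k\phi_{j_0,k}+\sum_{j=j_0}^{J-1}\sum_k\hat\theta_{j,k}\psi_{j,k}.\tag{7}$$

Given deterministic thresholds $\underline\lambda=(\lambda_j)$, $\lambda_j\ge0$, and allowed block sizes $\underline L=(L_j)$, let $\hat f_{\underline\lambda,\underline L}$ be the estimator obtained by using $\hat\theta(\lambda_j,L_j)$ in place of $\hat\theta^*$ in (7).

## 4. Theoretical properties

The Besov body $B^\alpha_{p,q}(M)$ consists of the functions with

$$\|\underline\xi\|_p+\Big(\sum_{j\ge j_0}\big(2^{j(\alpha+1/2-1/p)}\|\underline\theta_j\|_p\big)^q\Big)^{1/q}\le M,$$

with the usual change when $q=\infty$. For $\alpha>1/p$ the wavelet series converges uniformly, and $f$ denotes its continuous sum. The minimax block thresholding risk is

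$$R_T^*(B^\alpha_{p,q}(M))=\inf_{\underline\lambda,\underline L}\ \sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f_{\underline\lambda,\underline L}-f\|^2.\tag{8}$$

**Theorem 2.** *For all $1\le p,q\le\infty$, $0<M<\infty$ and $\alpha>1/p$, as $n\to\infty$,*

$$\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f^*-f\|^2\le R_T^*(B^\alpha_{p,q}(M))\,(1+o(1)).$$

Theorem 3 of Cai and Zhou (2009) gives this conclusion for an $r$-regular wavelet under the conditions

$$r\ge\alpha>4\Big(\frac1p-\frac12\Big)_++\frac12,\qquad\frac{2\alpha^2-1/6}{1+2\alpha}>\frac1p.$$

These imply our hypotheses. The last fraction on the left is less than $\alpha$. Also, $\psi$ is continuously differentiable, and hence so is $\phi$, as one sees by solving the finite relation $\psi(t)=\sum_kc_k\phi(2t-k)$ for $\phi$ from left to right. For $p=1$ the requirement $\alpha>5/2$ is thus relaxed to $\alpha>1$, and for $p=2$ the requirement $\alpha>0.88$ is relaxed to $\alpha>1/2$.

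*Remark 1.* Cai and Zhou also express $R_T^*$ in sequence form. There the risk in (8) is replaced by $\sum_{j\ge j_0}\sigma_n^2\rho(\underline\theta_j/\sigma_n;\lambda_j,L_j)$. Our proof covers both definitions.

## 5. Proofs

By rescaling we may take $\sigma=1$. We discard the null event that some $x_i$ is zero. The constant $C$ may change from line to line. It is absolute except in Lemma 4 and Section 5.3, where it may depend on the Besov body and the wavelet basis.

### 5.1. Notation and preparatory results

Put

$$w_b=1\wedge(\lambda/S_b^2),\qquad g_b=w_bI(S_b^2>\lambda).$$

Then $\hat\theta(\lambda,L)=x-h(x)$, where the $b$th block of $h(x)$ is $w_b\underline x_b$. On that block the Jacobian of $h$ is $I$ if $S_b^2<\lambda$, and it is $w_b(I-2\underline x_b\underline x_b^{\mathsf T}/S_b^2)$ if $S_b^2>\lambda$. So the Jacobian is symmetric with eigenvalues in $[-1,1]$, and the continuous map $h$ is 1-Lipschitz. Since $w_b^2S_b^2\le\lambda$ and $m\le2d/L$,

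$$\|h\|^2\le m\lambda\le7d\log d\qquad\text{if }\lambda\le2L\log d+1.\tag{9}$$

Formula (4) can be rewritten as

$$U=A+4G,\qquad A=\sum_bA_b,\quad A_b=\ell_b+w_b^2S_b^2-2\ell_bw_b,\quad G=\sum_bg_b.\tag{10}$$

As a function of $\lambda$, $A_b$ is continuous, and for $0<\lambda\ne S_b^2$,

$$A_b'(\lambda)=2(1-\ell_b/\lambda)\,g_b(\lambda)\le2.\tag{11}$$

Finally, $\operatorname{div}h=\sum_b(\ell_bw_b-2g_b)$ almost everywhere, so $U=d+\|h\|^2-2\operatorname{div}h$. Since $\hat\theta(\lambda,L)-\theta=z-h(x)$, for each fixed $(\lambda,L)$ we have almost surely

$$\|\hat\theta(\lambda,L)-\theta\|^2=U(\lambda,L)+\|z\|^2-d+2Z(\lambda,L),\tag{12}$$

where $Z(\lambda,L)=\operatorname{div}h(x)-\langle z,h(x)\rangle$. The identity of Stein (1981) states that $EZ=0$ for Lipschitz $h$. Hence $EU(\lambda,L)=\rho(\theta;\lambda,L)$.

The first lemma shows that the restriction (5) is harmless, whatever the data.

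**Lemma 1.** *For all $\lambda\ge0$ and $L\in\mathcal L$, $U^*\le U(\lambda,L)+6d^{1/2}$.*

*Proof.* Fix $L$, drop it from the notation, and put $\Lambda=2L\log d\ge L$. Only values of $\lambda$ outside the range (5) need attention.

Suppose $\lambda<L-2$, and raise the threshold to $L-2$. The term of a full block in (4) does not increase, because $t^2-2t(L-2)$ decreases on $[0,L-2]$ and the jump at $t=S_b^2$ is $-4$. The term of a short block increases by at most $2(L-2)+4$, by (10) and (11). So $U^*\le U(L-2)\le U(\lambda)+2L$.

Suppose $\lambda>\Lambda$, and put $u(t)=U^*-A(t)$. For $L\le t\le\Lambda$ we have $U^*\le U(t)$, that is, $u(t)\le4G(t)$. By (11), except at finitely many such $t$,

$$u'(t)\le-2(1-L/t)\,G(t)\le-\tfrac12(1-L/t)\,u(t).$$

Thus $u(t)e^{t/2}t^{-L/2}$ is nonincreasing on $[L,\Lambda]$. Since $u(L)\le4G(L)\le4d$ and $e\log d\le d$,

$$u(\Lambda)\le4d\Big(\frac{2e\log d}{d^2}\Big)^{L/2}\le4d\,(2/d)^{L/2}\le6d^{1/2}.$$

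By (11), $A$ is nondecreasing on $[L,\infty)$. Therefore $U(\lambda)\ge A(\lambda)\ge A(\Lambda)=U^*-u(\Lambda)$. ∎

**Lemma 2.** *If $0<\lambda\le2L\log d+1$ and $0\le t\le1/2$, then $Ee^{tZ(\lambda,L)}\le\exp(5t^2d\log d)$.*

*Proof.* The map $z\mapsto z+th(\theta+z)$ is injective because $h$ is 1-Lipschitz, and it is smooth on an open set of full measure. Substituting it into the integral of the standard normal density gives

$$1\ge E\Big[\exp\Big(-t\langle z,h(x)\rangle-\tfrac12t^2\|h(x)\|^2\Big)\det\big(I+t\nabla h(x)\big)\Big].$$

Apply the inequality $\log(1+s)\ge s-s^2$, valid for $|s|\le1/2$, to the eigenvalues of $t\nabla h$. It shows that the determinant is at least $\exp(t\operatorname{div}h-t^2d)$. By (9), $\log Ee^{tZ}\le t^2(\frac72d\log d+d)\le5t^2d\log d$. ∎

The next lemma concerns the garrote. Its risk bound is known [Cai (1999)], and we include a direct proof.

**Lemma 3.** *Let $a=(2\log d)^{1/2}$ and $v_i=2(|z_i|-a)_+$. Then $|\hat\theta_i^F-\theta_i|\le|\theta_i|+v_i$, $\sum_iEv_i^2\le8$, and*

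$$E(\hat\theta_i^F-\theta_i)^2\le\theta_i^2\wedge a^2+C/(da).$$

*Proof.* Here $h$ acts on each coordinate, with $h(s)=s$ for $|s|\le a$ and $h(s)=a^2/s$ otherwise. By the Lipschitz property,

$$|z_i-h(\theta_i+z_i)|\le|\theta_i|+|z_i-h(z_i)|\le|\theta_i|+v_i.$$

Also $Ev_i^k\le2^ke^{-a^2/2}\int_0^\infty s^ke^{-as}\,ds=2^kk!/(da^{k+1})$. Since $a>1$, this proves the second claim. If $|\theta_i|\le a$, it also bounds the risk by $\theta_i^2+12/(da)$.

Now let $|\theta_i|>a$. The density of $x_i$ is at most $(2\pi)^{-1/2}<2/5$. So with probability at least $1/5$, $x_i$ is at distance at least $1/2$ from both $a$ and $-a$, and in that case $|h(x_i)|\le a-1/3$. Since $|h|\le a$ always, the risk is

$$1+Eh(x_i)^2-2Eh'(x_i)\le3+a^2-a/15.$$

This is at most $a^2$ for all but finitely many $d$. Those values of $d$ are absorbed into $C$. ∎

The last lemma controls the effect of sampling. Estimates of this kind are due to Donoho and Johnstone (1999). Put

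$$\alpha'=\alpha-(1/p-1/2)_+,\qquad\nu_n=n^{-\alpha/(1+2\alpha)}.$$

For $p\ge1$, $\alpha>1/p$ and $f\in B^\alpha_{p,q}(M)$ we have

$$\|\underline\theta_j\|\le M2^{-j\alpha'},\qquad 2\alpha'>\alpha,\qquad\alpha'\wedge1>\frac{\alpha}{1+2\alpha}.\tag{13}$$

The first inequality is the comparison of the $\ell_2$ and $\ell_p$ norms on $\mathbb R^{2^j}$. The other two are clear for $p\ge2$. For $p<2$ they follow from $2\alpha'-\alpha>1-1/p\ge0$ and $\alpha'>1/2$.

**Lemma 4.** *If $p\ge1$ and $\alpha>1/p$, then $\eta_n:=\sup_{f\in B^\alpha_{p,q}(M)}\|f-P_nf\|=o(\nu_n)$.*

*Proof.* Let $f_j=\sum_k\theta_{j,k}\psi_{j,k}$. The wavelet series converges uniformly, so $P_n$ may be applied to it level by level.

Let $j<J$. Since the translates of $\phi$ sum to one,

$$(\psi_{j,k}-P_n\psi_{j,k})(t)=\sum_{i\in\mathbb Z}\big(\psi_{j,k}(t)-\psi_{j,k}(i/n)\big)\phi(nt-i).$$

This is bounded by $C2^{3j/2}/n$, and it vanishes unless $t$ is within $C2^{-j}$ of $k2^{-j}$ modulo 1. At each $t$ only boundedly many $k$ contribute, so

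$$\|f_j-P_nf_j\|\le Cn^{-1}2^j\|\underline\theta_j\|\le Cn^{-(\alpha'\wedge1)}.$$

In the same way, the father wavelet terms contribute at most $C/n$.

Let $j\ge J$ and $\bar p=p\vee2$. Each sample point lies in the support of boundedly many $\psi_{j,k}$, and each support contains boundedly many sample points. Therefore

$$\|P_nf_j\|=\Big(\frac1n\sum_if_j(i/n)^2\Big)^{1/2}\le\Big(\frac1n\sum_i|f_j(i/n)|^{\bar p}\Big)^{1/\bar p}\le Cn^{-1/\bar p}2^{j/2}\|\underline\theta_j\|_{\bar p}\le Cn^{-1/\bar p}2^{-j(\alpha-1/p)}.$$

These bounds sum over $j\ge J$ to at most $Cn^{-\alpha'}$, and so do the norms $\|f_j\|$. Hence $\eta_n\le CJn^{-(\alpha'\wedge1)}$, which is $o(\nu_n)$ by (13). ∎

### 5.2. Proof of Theorem 1

*Part* (a). We first treat $\hat\theta(\lambda^*,L^*)$. Let $\varepsilon=d^{-2}$, and let $\lambda^+$ be the smallest multiple of $\varepsilon$ exceeding $\lambda^*$. When $\lambda^*$ is raised to $\lambda^+$, each $w_b$ and each $g_b$ increases by at most $1\wedge(\varepsilon/S_b^2)$, and $w_b$ does not decrease. By (10) and (11),

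$$\|\hat\theta(\lambda^+,L^*)-\hat\theta(\lambda^*,L^*)\|^2\le d\varepsilon,\qquad U(\lambda^+,L^*)\le U^*+2d\varepsilon+4\sum_{i=1}^d\Big(1\wedge\frac{\varepsilon}{x_i^2}\Big).$$

By the first inequality, the rounding lowers the loss by at most $2d^{-1/2}\|\hat\theta(\lambda^*,L^*)-\theta\|$. By (9), this has mean at most $C(\log d)^{1/2}$. In the second inequality, each summand has mean at most $(2\pi)^{-1/2}\int(1\wedge\varepsilon s^{-2})\,ds\le2/d$. So $EU(\lambda^+,L^*)\le EU^*+9$.

The pair $(\lambda^+,L^*)$ belongs to the deterministic set

$$\Gamma=\{(\lambda,L):L\in\mathcal L,\ \lambda\in\varepsilon\mathbb Z,\ 0<\lambda\le2L\log d+1\},$$

which has at most $d^5$ elements. Jensen's inequality and Lemma 2 with $t=d^{-1/2}/2$ give

$$E\max_\Gamma Z\le t^{-1}\log\sum_\Gamma Ee^{tZ}\le13d^{1/2}\log d.$$

Now evaluate (12) at $(\lambda^+,L^*)$ and take expectations. Lemma 1 gives $EU^*\le\rho(\theta)+6d^{1/2}$, and so

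$$E\|\hat\theta(\lambda^*,L^*)-\theta\|^2\le\rho(\theta)+Cd^{1/2}\log d.\tag{14}$$

It remains to add the loss on $D$. By Lemma 3,

$$E\|\hat\theta^F-\theta\|^2I(D)\le2\|\theta\|^2P(D)+16.$$

If $\|\theta\|^2\le2\tau_d$, this is at most $C\tau_d$. Otherwise, apply Chebyshev's inequality to $\|x\|^2-d$, which has mean $\|\theta\|^2$ and variance $2d+4\|\theta\|^2$. It gives $\|\theta\|^2P(D)\le8d/\|\theta\|^2+16\le C\tau_d$. Together with (14), this proves (a).

*Part* (b). Take $L\in\mathcal L$ with $L\ge d^{1/2}/2$, and take $\lambda=L$. On a full block, $w_b$ minimizes $L+w^2S_b^2-2Lw$ over $w\in[0,1]$. So for any fixed $w\in[0,1]$,

$$EA_b\le L(1-w)^2+w^2\|\underline\theta_b\|^2.\tag{15}$$

On a short block, $A_b\le2L$. Choose $w=d/(\|\theta\|^2+d)$ and sum in (10). This gives

$$\rho(\theta)\le\frac{d\|\theta\|^2}{\|\theta\|^2+d}+4m+2L.$$

Since $4m+2L\le18d^{1/2}$, (b) follows from (a).

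*Part* (c). For $0\le s\le1/4$,

$$\log Ee^{s(\|x\|^2-d)}=-\frac d2\log(1-2s)-sd+\frac{s\|\theta\|^2}{1-2s}\le2ds^2+2s\|\theta\|^2.$$

With $s=d^{-1/2}/4$ and $\|\theta\|^2\le\tau_d/3$, Markov's inequality gives

$$P(D^c)\le\exp\Big(\frac18-\frac1{12}(\log_2d)^{3/2}\Big),\tag{16}$$

which decays faster than any power of $d$. By (9), the loss of $\hat\theta(\lambda^*,L^*)$ is at most $2\|z\|^2+14d\log d$. By the Cauchy–Schwarz inequality, $D^c$ therefore contributes at most $C/d$ to $R(\theta)$. The contribution of $D$ is at most $E\|\hat\theta^F-\theta\|^2$, and Lemma 3 completes the proof. ∎

*Remark 2.* The remainder in (a) has the exact order whenever $\mathcal L$ is as in (b). Let the first $k=\lfloor\tau_d/(3\log d)\rfloor$ coordinates of $\theta$ equal $(\log d)^{1/2}$, and let the rest vanish. By (16) and the definition of the garrote, each nonzero coordinate is estimated by zero with probability tending to one. So $R(\theta)\ge(1/3-o(1))\tau_d$. On the other hand, use (15) with $w=0$ on the blocks where $\underline\theta_b\ne0$ and $w=1$ elsewhere. This gives $\rho(\theta)\le k+19d^{1/2}=o(\tau_d)$.

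### 5.3. Proof of Theorem 2

Write $B=B^\alpha_{p,q}(M)$. For fixed $(\underline\lambda,\underline L)$ define

$$Q(\theta)=\Big(\frac1n\sum_{j=j_0}^{J-1}\rho(n^{1/2}\underline\theta_j;\lambda_j,L_j)\Big)^{1/2},$$

and put $Q^*=\inf_{\underline\lambda,\underline L}\sup_{f\in B}Q(\theta)$. The error $z-h(\theta+z)$ of a fixed rule is a 1-Lipschitz function of $\theta$. So Minkowski's inequality gives, for $f\in B$,

$$|Q(\tilde\theta)-Q(\theta)|\le\Big(\sum_{j=j_0}^{J-1}\|\underline{\tilde\theta}_j-\underline\theta_j\|^2\Big)^{1/2}\le\eta_n.\tag{17}$$

We compare both sides of the theorem with $Q^*$.

Apply (6) at every level, with mean vector $n^{1/2}\underline{\tilde\theta}_j$. Use $\|\underline{\tilde\theta}_j\|^2\le2\|\underline\theta_j\|^2+2\|\underline{\tilde\theta}_j-\underline\theta_j\|^2$ and (13), and add the risk $2^{j_0}/n$ of the coarse coefficients. The result is

$$E\|\hat f^*-P_nf\|^2\le Q(\tilde\theta)^2+\frac{CJ^{3/2}}n\sum_{j=j_0}^{J-1}\big(2^{j/2}\wedge n2^{-2j\alpha'}\big)+C\eta_n^2+\frac{CJ}n.$$

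For every $y>0$ we have $y\wedge ny^{-4\alpha'}\le n^{1/(1+4\alpha')}$. So the second term is at most $CJ^{5/2}n^{-4\alpha'/(1+4\alpha')}$, which is $o(\nu_n^2)$ because $2\alpha'>\alpha$. The last two terms are also $o(\nu_n^2)$, by Lemma 4. None of these three bounds depends on $f$ or on $(\underline\lambda,\underline L)$. Taking square roots and using (17) and Lemma 4, we get

$$\sup_{f\in B}\big(E\|\hat f^*-f\|^2\big)^{1/2}\le Q^*+o(\nu_n).\tag{18}$$

For a fixed rule, $E\|\hat f_{\underline\lambda,\underline L}-P_nf\|^2\ge Q(\tilde\theta)^2$. By (17) and the triangle inequality,

$$R_T^*(B)^{1/2}\ge Q^*-2\eta_n.\tag{19}$$

For the sequence form in Remark 1, $R_T^*(B)^{1/2}\ge Q^*$ holds by definition, so (19) is again true.

It remains to show that $Q^*\ge c\nu_n$ for some $c>0$, which is the standard hypercube bound. Choose $j$ with $2^j\le n^{1/(1+2\alpha)}<2^{j+1}$, so that $j_0\le j<J$ for large $n$. Let $\theta_{j,k}=\pm Mn^{-1/2}$ with independent fair signs, and let all other coefficients vanish. Every such function lies in $B$. Let $c_M>0$ be the Bayes risk for estimating a mean equal to $\pm M$ with equal probabilities, from one normal observation of unit variance. Averaging over the signs gives

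$$(Q^*)^2\ge c_M2^j/n\ge c_M\nu_n^2/2.$$

Thus the right sides of (18) and (19) are both $Q^*(1+o(1))$, and the theorem follows. ∎
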